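# A nearly tight size lower bound for linear relaxations of the graph partition problem with node costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra and Shim gave an extended formulation with $mk^2$ inequalities for a strong relaxation of the problem of partitioning a graph with $m$ edges into $k$ labeled clusters. We determine, up to logarithmic factors, how far its size can be reduced even if every approximation ratio is acceptable. We consider nonnegative node and cut costs, and linear programs whose constraints do not depend on the costs. It is known that $O(mk)$ inequalities suffice for integrality gap 2. We prove that, on every graph without isolated nodes and for every $k\ge2$, gap $\rho$ requires $\Omega(mk/\rho^4)$ inequalities, and that any finite gap requires $\Omega(mk/\log^{20}(mk))$ inequalities. The second proof combines a rescaling of the slack functions, dimension counting and the Borsuk–Ulam theorem.

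**Keywords**—extended formulation; extension complexity; integrality gap; graph partition problem; uniform metric labeling

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m\ge1$ edges and no isolated node, and let $K=\{1,\dots,k\}$ with $k\ge2$. A *partition* is a map $\ell:V\to K$. Its incidence vector has $x_{vt}=1$ if and only if $\ell_v=t$, and $y_{uv}=1$ if and only if $\ell_u=\ell_v$. Given nonnegative costs, we seek a partition minimizing
$$\sum_{v\in V}\sum_{t\in K}c_{vt}x_{vt}+\sum_{e\in E}c_e(1-y_e).\tag{1}$$
This graph partition problem with node costs is also known as uniform metric labeling.

Chopra and Rao [6] studied the convex hull $P1(G,k)$ of the incidence vectors. Write $x_v(S)=\sum_{t\in S}x_{vt}$. Chopra and Shim [7] strengthened the relaxation of [6] to the polytope $LQ1(G,k)$ given by
$$(x,y)\ge0,\qquad x_v(K)=1,\qquad x_{ut}+x_{vt}-y_{uv}\le1,\tag{2}$$
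$$x_u(S)-x_v(S)+y_{uv}\le1,\tag{3}$$
for all nodes, edges, labels $t$ and sets $S\subseteq K$. The inequalities (3) are the *generalized arc inequalities*. They proved that $LQ1(G,k)$ is integral on trees, and that on every graph it is the projection of their *extended graph formulation*, which has $mk^2$ nonnegative variables. A construction of Kleinberg and Tardos [11] reduces this size to $O(mk)$.

In this paper, we ask whether one can go further. There are only $m+nk$ natural variables. A formulation might share auxiliary variables among edges, and it might accept a weaker bound in return for a size close to $m+nk$. We show that neither device saves more than logarithmic factors.

A *relaxation* for $(G,k)$ is a system of linear equations and inequalities in $(x,y)$ and any additional variables, whose projection contains $P1(G,k)$. It may depend arbitrarily on $G$ and $k$, but not on the costs. Its *size* $N$ is the number of inequalities, including sign constraints. It has *gap at most* $\rho\ge1$ if, for all nonnegative costs, its minimum of (1) is at least $1/\rho$ times the minimum over partitions. We prove that
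$$N\ \ge\ \frac{mk}{10^5\rho^4}\qquad\text{and}\qquad N\ \ge\ c\,\frac{mk}{\ln^{20}(mk)},$$
where $c>0$ is an absolute constant. The first bound is tight up to a constant factor for every fixed $\rho\ge2$. The second does not involve $\rho$ at all. For example, on the complete graph with $k=n$ there are $O(n^2)$ natural variables, and $O(n^3)$ inequalities give gap 2, but for large $n$ every relaxation of size $n^{2.99}$ has infinite gap.

Lower bounds on extended formulations start from the work of Yannakakis [17], extended to approximations by Braun et al. [4]. For $k=2$, exact formulations were studied by Aboulker et al. [1]. Chan et al. [5] and Kothari et al. [12] proved superpolynomial bounds for beating certain ratios in constraint satisfaction. Our question concerns a range where polynomial size suffices and the exponent is at issue, as in the recent near-cubic bound for exact formulations of the spanning tree polytope [18]. For $\rho\ge2$ we know of no earlier lower bound beyond the order of the dimension, $m+nk$.

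Allowing every finite gap amounts to bounding the nonnegative rank of a matrix after an arbitrarily small constant is subtracted from its entries. Hrubeš [10] studied this quantity and related it to circuit complexity. The usual arguments weaken as the constant tends to zero, and overcoming this is the main difficulty below.

Section 2 gives the upper bound and expresses a relaxation through its slack functions. Section 3 treats constant gaps, and Section 4 treats arbitrary finite gaps. Two lemmas of linear algebra are proved in the appendices.

## 2 Relaxations and their slack functions

We first record the upper bound, which is essentially that of [11].

**Proposition 1.** *$LQ1(G,k)$ is the projection of a relaxation of size at most $6mk$, and it has gap at most 2.*

*Proof.* Given (2), the inequalities (3) for an edge $e=uv$ say that $y_e\le\sum_t\min\{x_{ut},x_{vt}\}$. Replace them by $z_{et}\le x_{ut}$, $z_{et}\le x_{vt}$ and $y_e\le\sum_tz_{et}$. The size is $nk+3mk+2m\le6mk$. These constraints imply $1-y_e\ge\frac12\|x_u-x_v\|_1$. Kleinberg and Tardos [11] round any such $x$ to a random partition with $\Pr[\ell_v=t]=x_{vt}$ and $\Pr[\ell_u\ne\ell_v]\le\|x_u-x_v\|_1$, which gives the gap. □

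The lower bounds use very simple costs. For an oriented edge $uv$ and $\mu:K\to[-1,1]$, define
$$f_{uv,\mu}(\ell)=1+\mathbf 1[\ell_u\ne\ell_v]+\tfrac12\big(\mu(\ell_v)-\mu(\ell_u)\big).\tag{4}$$
If $\mu$ is $1$ on $S$ and $-1$ elsewhere, this is the objective $x_u(K\setminus S)+x_v(S)+1-y_{uv}$. It gives $u$ and $v$ complementary lists of labels and asks that the edge not be cut. Every partition costs at least 1.

**Lemma 2.** *Suppose a relaxation has size $N$ and gap at most $\rho<\infty$. Then there are nonnegative functions $q_0=1,q_1,\dots,q_N$ on the partitions with the following properties.*

*(a) Their span contains every $x_{vt}$. In particular $N\ge n(k-1)\ge nk/2$.*

*(b) For each oriented edge $uv$ there is a continuous map $\lambda:[-1,1]^K\to\mathbb R_{\ge0}^{N+1}$ with*
$$f_{uv,\mu}=\sum_{i=0}^N\lambda_i(\mu)q_i,\qquad\lambda_0(\mu)\ge1/\rho.$$

*Proof.* Lift each partition $\ell$ to a feasible point, and let $q_i(\ell)$ be the slack of the $i$th inequality there. By Farkas' lemma, an affine function that is nonnegative on the relaxation agrees on partitions with a nonnegative combination of $q_0,\dots,q_N$.

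The gap assumption gives $x_{vt}\ge0$ on the relaxation. The functions $x_{vt}$ span a space of dimension $n(k-1)+1$, so (a) follows.

The gap assumption also gives (b) for $\mu\in\{\pm1\}^K$. For other $\mu$, set $\lambda(\mu)=\mathbb E\lambda(\sigma)$, where the $\sigma(t)$ are independent signs with means $\mu(t)$. This is valid because (4) is affine in $\mu$. □

Linearity of the relaxation matters here. Represent the labels by orthonormal vectors and the nodes by unit vectors, let $x$ and $y$ be the inner products, and require $x\ge0$ and $x_v(K)=1$. This is a semidefinite program of order $n+k$ with a compact feasible set. In it, $y_{uv}=1$ forces $x_u=x_v$, so it gives a positive bound for every one of the list objectives above.

## 3 A constant gap requires $\Omega(mk)$ inequalities

In this section, we use partitions with at most two clusters. The argument is of the hyperplane separation type (see [15]).

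**Theorem 3.** *Every relaxation for $(G,k)$ with gap at most $\rho$ has size at least $mk/(10^5\rho^4)$.*

Let $p=\lfloor k/2\rfloor\ge k/3$, and name $2p$ of the labels $(j,\pm1)$, $1\le j\le p$. A pair $(j,s)$ with $s\in\{\pm1\}^V$ represents the partition $\ell_v=(j,s_v)$. Orient the edges arbitrarily. For $\sigma\in\{\pm1\}^p$ put $\mu(j,\pm1)=\pm\sigma_j$, and $\mu=1$ on a remaining label. On these partitions $f=f_{uv,\mu}$ equals 3 if $-s_u=s_v=\sigma_j$, and equals 1 otherwise. Define
$$\psi=2-f=\tfrac12(1+s_us_v)+\tfrac12\sigma_j(s_u-s_v).$$
Then
$$\psi\ge s_us_v\qquad\text{and}\qquad\psi\ge\tfrac12\sigma_j(s_u-s_v).\tag{5}$$
Expectations are uniform, and $a^-=\max\{-a,0\}$.

**Lemma 4.** *For $\eta>0$ and any function $q(j,s)$ with values in $[0,1]$,*
$$\sum_{uv\in E}\mathbb E_\sigma\Big(\sum_{j=1}^p\mathbb E_s\big[(\psi+\eta)q(j,s)\big]\Big)^-\le11\eta^{-3}.$$

*Proof.* Let $b_j=\mathbb E_sq(j,s)$. For $b\in\{1,\frac12,\frac14,\dots\}$, consider a nonempty class $J=\{j:b/2<b_j\le b\}$. Put $B=\sum_{j\in J}b_j$, and let $Z$ be the part of the inner sum with $j\in J$. The negative part is subadditive, so we may bound each class separately.

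Let $\hat q_j(uv)=\mathbb E_s[q(j,s)s_us_v]$. Bonami's inequality [13, Chapter 9] bounds the Euclidean norm of the degree two Fourier coefficients of a function by three times its $L^{4/3}$ norm. Hence
$$\Big(\sum_{uv}\hat q_j(uv)^2\Big)^{1/2}\le3b_j^{3/4}\le3(2/b)^{1/4}b_j.$$
So the vector $(\sum_{j\in J}\hat q_j(uv))_{uv\in E}$ has norm at most $3(2/b)^{1/4}B$. By (5), $Z\ge\eta B+\sum_{j\in J}\hat q_j(uv)$. Thus there are at most $9\sqrt{2/b}\,\eta^{-2}$ edges for which $Z$ is negative for some $\sigma$.

Again by (5), $Z\ge\eta B+\sum_{j\in J}\sigma_ja_j$, where $|a_j|\le b_j$ and $a_j$ does not depend on $\sigma$. Since $(r+a)^-\le a^2/(4r)$ for $r>0$, every edge satisfies
$$\mathbb E_\sigma Z^-\le\frac{\sum_{j\in J}b_j^2}{4\eta B}\le\frac b{4\eta}.$$
The class therefore contributes at most $\frac94\sqrt{2b}\,\eta^{-3}$. Summing over $b$ proves the lemma. □

*Proof of Theorem 3.* Take $\eta=1/(6\rho)$. Over $(j,s)$ we have $\mathbb E[\psi f]=0$, $\mathbb E\psi=\frac12$ and $\mathbb Ef=\frac32$. Hence
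$$\mathbb E[(\psi+\eta)(f-1/\rho)]\le-\frac1{4\rho}.$$
By Lemma 2, $f-1/\rho$ is a nonnegative combination of the $q_i$. Discard those that vanish on all $(j,s)$, and scale the others to have maximum 1 there. Their coefficients are then at most 3. The function $q_0$ contributes a nonnegative amount, so
$$\frac1{12\rho}\le\sum_{i\ge1}\big(\mathbb E_{j,s}[(\psi+\eta)q_i]\big)^-.$$
Sum over the edges and average over $\sigma$. Lemma 4 gives $m/(12\rho)\le11(6\rho)^3N/p$, which implies the theorem. □

With Proposition 1, this shows that the smallest extended formulation of $LQ1(G,k)$ has size $\Theta(mk)$ for every $G$.

## 4 Any finite gap requires almost $mk$ inequalities

In this section, we prove our main result.

**Theorem 5.** *There is an absolute constant $c>0$ such that every relaxation for $(G,k)$ with finite gap has size at least $c\,mk/\ln^{20}(mk)$.*

We first outline the approach. The term $1/\rho$ in Lemma 2 may be smaller than any fixed error, so all our estimates will be relative. After a rescaling, each slack function depends strongly on only a few nodes; this use of nonnegativity follows the idea of [5]. The functions that depend strongly on $u$ may nearly cancel the node costs at $u$, and we control the result of that cancellation by dimension alone. If $N$ is small, then for some edge $uv$ a few linear conditions make the part belonging to $u$ almost independent of $v$, and conversely. The Borsuk–Ulam theorem supplies lists satisfying these conditions. The signs of the resulting function then give a contradiction.

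Put $M=mk$, and suppose that a relaxation with finite gap has size $N<cM/\ln^{20}M$. Since $N\ge1$, taking $c$ small makes $M$ as large as we wish and gives $N+1\le M$. Set
$$C=42\lceil\ln M\rceil,\qquad\gamma=M^{-3},\qquad\eta=\eta_0C^{-3},\qquad B=C/\eta^2.$$
The absolute constant $\eta_0\in(0,1]$ is fixed in Section 4.4, and $c$ is chosen after it. Note that $2(5/6)^C\le\gamma^2$.

### 4.1 Random partitions with logarithmically many clusters

Let $\Omega=K^C\times\{1,\dots,C\}^V$ carry the uniform distribution. A point $(\tau,s)$ represents the partition $\ell_v=\tau_{s_v}$. The points with a given $\tau$ form a *fiber*. We write $\|\cdot\|$ for the $L^2$ norm on $\Omega$, and $|\cdot|$ for the Euclidean norm of a coefficient vector. Let $W$ be the span of $q_0,\dots,q_N$, regarded as functions on $\Omega$.

The following is a form of the rescaling of Barthe [3] and Forster [9]. Appendix A gives a proof.

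**Lemma 6.** *There is a function $\omega\ge0$ on $\Omega$, not identically zero, such that*
$$\|h\|_\infty^2\le2M\|h\|^2\qquad\text{for all }h\in\omega W.\tag{6}$$

Let $E_v$ average over $s_v$, and put $D_v=I-E_v$. Define
$$T=\prod_{v\in V}(E_v+C^{-1}D_v),\qquad\|f\|_*^2=\|Tf\|^2+\gamma^2\|f\|^2.$$
The noise operator $T$ acts within fibers. It preserves nonnegativity and means, and it does not increase $\|\cdot\|_\infty$. The norm $\|\cdot\|_*$ comes from an inner product. A subscript $\tau$ indicates a norm or mean on one fiber.

**Lemma 7.** *Let $f$ be a function on $\Omega$. On every fiber,*
$$\sum_v\|D_vTf\|_\tau^2\le C\|f\|_{*,\tau}^2,\tag{7}$$
$$\|f\|_{*,\tau}\le2\,\mathbb E_\tau|f|+3\gamma\|f\|_\infty.\tag{8}$$
*Fix $u\neq v$ and a function $\alpha(\tau)\in\{1,\dots,C\}$. Let $f^\alpha$ result from substituting $s_u=s_v=\alpha(\tau)$ in $f$. Then*
$$\|Tf^\alpha-Tf\|\le2C^3\big(\|D_uTf\|+\|D_vTf\|\big).\tag{9}$$

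*Proof.* Decompose $f$ into the orthogonal components $f_A=\prod_{v\in A}D_v\prod_{v\notin A}E_v\,f$, $A\subseteq V$. Then $Tf_A=C^{-|A|}f_A$, and the left side of (7) is $\sum_A|A|C^{-2|A|}\|f_A\|_\tau^2$. The terms with $|A|\le C$ sum to at most $C\|Tf\|_\tau^2$. In the others, $|A|C^{-2|A|}\le2^{-C}\le\gamma^2$. This proves (7).

The general hypercontractivity theorem [13, Chapter 10] states that, on a uniform product space with alphabet size $C$ and for $r>2$, the noise operator with parameter at most $(r-1)^{-1/2}C^{1/r-1/2}$ is a contraction from $L^{r/(r-1)}$ to $L^2$. Taking $r=C$ gives
$$\|Tf\|_\tau\le(\mathbb E_\tau|f|)^{1-1/C}\|f\|_\infty^{1/C}\le\gamma^{-1/C}\max\{\mathbb E_\tau|f|,\ \gamma\|f\|_\infty\}.$$
Since $\gamma^{-1/C}\le2$, we obtain (8).

For (9), let $f_1=f-E_uE_vf=D_uf+E_uD_vf$. Then $f^\alpha-f=f_1^\alpha-f_1$ and $\|Tf_1\|\le\|D_uTf\|+\|D_vTf\|$. Let $T'$ be $T$ without its factors for $u$ and $v$. The event $s_u=s_v=\alpha(\tau)$ has probability $C^{-2}$ given all other coordinates, so
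$$\|Tf_1^\alpha\|=\|(T'f_1)^\alpha\|\le C\|T'f_1\|\le C^3\|Tf_1\|.\qquad\square$$

From now on, replace each $q_i$ by $\omega q_i$, discard those that become zero, and scale the rest so that $\|q_i\|_*=1$. Let $\mathcal I$ be the remaining index set; it contains 0. After adjusting the coefficients, Lemma 2 reads
$$\omega f_{uv,\mu}=\sum_{i\in\mathcal I}\lambda_i(\mu)q_i,\qquad\lambda(\mu)\ge0,\quad\lambda_0(\mu)>0.\tag{10}$$
By (6), $\|q_i\|_\infty^2\le2M\|q_i\|_\infty\mathbb Eq_i$. Since $\mathbb Eq_i\le\|Tq_i\|\le1$,
$$\|q_i\|_\infty\le2M.\tag{11}$$

### 4.2 Few linear conditions separate the ends of an edge

Call $q_i$ *sensitive to $u$* on the fiber $\tau$ if $\|D_uTq_i\|_\tau>\eta\|q_i\|_{*,\tau}$. By (7), on each fiber it is sensitive to at most $B$ nodes.

Let $q_i^u$ equal $q_i$ on the fibers where it is sensitive to $u$, and zero elsewhere. Define $q_i^{uv}$ in the same way from the fibers where it is sensitive to both $u$ and $v$. Squared norms are averages over fibers, so
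$$\sum_u\|q_i^u\|_*^2\le B,\qquad\sum_{uv\in E}\|q_i^{uv}\|_*^2\le B^2.\tag{12}$$
Put
$$I_u=\{i:\|q_i^u\|_*^2>\tfrac14\},\qquad W_u=\operatorname{span}\big(\{\omega x_{ut}:t\in K\}\cup\{q_i:i\in I_u\}\big).$$
Each index belongs to at most $4B$ sets $I_u$. By Lemma 2(a), $W_u\subseteq\omega W$, and the numbers $r_u=\dim W_u+\sum_i\|q_i^u\|_*^2$ satisfy
$$\sum_ur_u\le nk+5B(N+1)\le12BN.\tag{13}$$

Call $h$ *$(u,v)$-balanced* if $|\mathbb E[h^2\phi]|\le\eta\|h\|^2$ for every function $\phi(\tau,s_u,s_v)$ with values in $[-1,1]$ and $E_v\phi=0$. The next lemma is proved in Appendix B.

**Lemma 8.** *For each $u$ there are subspaces $W_{u,v}\subseteq W_u$, $v\ne u$, consisting of $(u,v)$-balanced functions, whose codimensions sum to at most $128\eta^{-2}\ln(4M^2/\eta)\dim W_u$.*

**Lemma 9.** *If $c$ is small enough, there are an edge $uv$ with $0\notin I_u\cup I_v$ and a subspace $\mathcal S\subseteq W_u\times W_v\times\mathbb R^{\mathcal I}$ of codimension at most $k/6$ with the following property. For every $(h,h',\delta)\in\mathcal S$, the functions*
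$$w=h+\sum_i\delta_iq_i^u,\qquad w'=h'-\sum_i\delta_iq_i^v,\qquad\zeta=\sum_i\delta_iq_i^{uv}\tag{14}$$
*satisfy:*

*(a) $\|D_vTw\|\le\eta(\|w\|_*+|\delta|)$ and $\|D_uTw'\|\le\eta(\|w'\|_*+|\delta|)$;*

*(b) $\|\zeta\|_*\le\eta|\delta|$;*

*(c) $h$ is $(u,v)$-balanced and $h'$ is $(v,u)$-balanced.*

*Proof.* We count the homogeneous linear conditions needed for all edges together. An operator $A$ has at most $\|A\|_{HS}^2/\eta^2$ singular values above $\eta$, where $\|A\|_{HS}$ is its Hilbert–Schmidt norm. That many conditions therefore reduce its norm to at most $\eta$.

For (a), let $P$ be the orthogonal projection onto $W_u$ with respect to $\|\cdot\|_*$. Give $W_u\oplus\mathbb R^{\mathcal I}$ the squared norm $\|\tilde h\|_*^2+|\delta|^2$, and define
$$A_u(\tilde h,\delta)=\tilde h+\sum_i\delta_i(I-P)q_i^u.$$
Then $w=A_u(Pw,\delta)$. The argument $(Pw,\delta)$ is linear in $(h,\delta)$ and has norm at most $\|w\|_*+|\delta|$. Applying (7) to the images of an orthonormal basis gives
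$$\sum_v\|D_vTA_u\|_{HS}^2\le Cr_u.$$
The same argument applies to $w'$, with $-\delta$ in place of $\delta$. Thus (a) needs at most $B\sum_ur_u$ conditions in total.

By (12), (b) needs at most $B^2(N+1)/\eta^2$ conditions. Lemma 8 counts those for (c). Since $\eta^{-2}=O(\ln^6M)$ and $B=O(\ln^7M)$, it follows from (13) that the total is $O(N\ln^{20}M)$.

For small $c$, fewer than half the edges need more than $k/6$ conditions. At most $4Bn\le8BN/k$ edges have an end $u$ with $0\in I_u$, and this is also fewer than half. Any remaining edge will do. □

We fix this edge $uv$ for the rest of the proof.

### 4.3 Choosing the lists

Let $J=\mathcal I\setminus(I_u\cup I_v)$, so $0\in J$. For $\mu\in[-1,1]^K$, write $\lambda=\lambda(\mu)$ and $\lambda'=\lambda(-\mu)$ for the coefficients in (10). Define
$$h=\omega\mu(\ell_u)+\sum_{i\in I_u}(\lambda_i-\lambda_i')q_i,\qquad h'=\omega\mu(\ell_v)-\sum_{i\in I_v\setminus I_u}(\lambda_i-\lambda_i')q_i.$$
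Let $\delta_i=\lambda_i-\lambda_i'$ for $i\in J$, and $\delta_i=0$ otherwise. The triple $(h,h',\delta)$ lies in $W_u\times W_v\times\mathbb R^{\mathcal I}$ and is an odd continuous function of $\mu$. Subtracting the identities (10) for $\mu$ and $-\mu$ gives
$$h'-h=\sum_i\delta_iq_i.\tag{15}$$

The next step combines general position with the Borsuk–Ulam theorem, as in Bárány's proof of Kneser's conjecture [2].

**Lemma 10.** *There is $\mu$ such that $(h,h',\delta)\in\mathcal S$, at least $k/6$ labels have $\mu=1$, and at least $k/6$ labels have $\mu=-1$.*

*Proof.* Use the labels $(j,\pm1)$ of Section 3, and let $d=\lfloor p/2\rfloor$. For $a$ in the unit sphere $S^d$, the polynomial $P_a(j)=\sum_{l=0}^da_lj^l$ has at most $d$ roots. By compactness there is $R>0$ such that, for every $a$, at least $p-d\ge k/6$ indices $j$ satisfy $R|P_a(j)|\ge1$.

Let $\mu_a(j,\pm1)$ be $\pm RP_a(j)$ truncated to $[-1,1]$, and let $\mu_a=0$ on a remaining label. Then $a\mapsto\mu_a$ is odd and continuous. The subspace $\mathcal S$ is defined by at most $\lfloor k/6\rfloor\le d$ linear forms. Evaluating them on the triple of $\mu_a$ gives an odd continuous map $S^d\to\mathbb R^d$. By the Borsuk–Ulam theorem it has a zero. □

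Fix this $\mu$, and define $w,w',\zeta$ by (14). Let $q_i^\circ$ be the part of $q_i$ on the fibers where it is sensitive to neither $u$ nor $v$. Put
$$g=\sum_{i\in J}\lambda_iq_i^\circ,\qquad g'=\sum_{i\in J}\lambda_i'q_i^\circ.$$
Since $q_i=q_i^u+q_i^v-q_i^{uv}+q_i^\circ$, identity (15) gives
$$w'-w=g-g'-\zeta.\tag{16}$$

At a point with $s_u=s_v$, both $\sum_i\lambda_iq_i$ and $\sum_i\lambda_i'q_i$ equal $\omega$, by (4) and (10). If also $\mu(\ell_u)=1$, then
$$w\ \ge\ \sum_{i\in\mathcal I}\lambda_i'q_i-\sum_{i\in I_u}\lambda_i'q_i-\sum_{i\in J}\lambda_i'q_i^u\ \ge\ g'.$$
If instead $\mu(\ell_u)=-1$, the same calculation gives $w\le-g$.

Call $\tau$ *good* if there are indices $\alpha(\tau),\beta(\tau)$ with $\mu(\tau_\alpha)=1$ and $\mu(\tau_\beta)=-1$. For other $\tau$, choose $\alpha,\beta$ arbitrarily. Let $\mathcal G$ be the union of the good fibers. By Lemma 10, its complement has probability at most $2(5/6)^C\le\gamma^2$. We have shown that
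$$w^\alpha\ge(g')^\alpha\ge0,\qquad w^\beta\le-g^\beta\le0\qquad\text{on }\mathcal G.\tag{17}$$

### 4.4 The contradiction

Define
$$\Gamma=\|Tg\|+\|Tg'\|,\qquad\Lambda=\|w\|_*+\Gamma.$$
In this subsection, the constants in $O(\cdot)$ are absolute and do not depend on $\eta_0$.

**Step 1: $\Gamma$ bounds the coefficients in $J$.** For $i\in J$ we have $\|q_i^\circ\|_*^2\ge1-\frac14-\frac14$. By (11), this gives $\|Tq_i^\circ\|^2\ge\frac12-4\gamma^2M^2\ge\frac14$. The functions $Tq_i^\circ$ are nonnegative, so $\|Tg\|^2\ge\frac14\sum_{i\in J}\lambda_i^2$, and likewise for $g'$. Therefore
$$|\delta|\le|\lambda_J|+|\lambda_J'|\le2\Gamma.$$
In particular $\Gamma>0$, because $0\in J$ and $\lambda_0>0$. By (11) and $|J|\le M$,
$$\sum_{i\in J}(\lambda_i+\lambda_i')\|q_i\|_\infty\le4M^{3/2}\Gamma.\tag{18}$$
This bounds the supremum norms of $g$, $g'$, $w-h$ and $h'-h$.

**Step 2: $Tw$, $Tg$ and $Tg'$ hardly depend on $s_u$ or $s_v$.** On each fiber, the definition of $q_i^\circ$, together with (8) and (18), gives
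$$\|D_uTg\|_\tau\le\eta\sum_{i\in J}\lambda_i\|q_i^\circ\|_{*,\tau}\le\eta\big(2\,\mathbb E_\tau g+12\gamma M^{3/2}\Gamma\big).$$
As $\mathbb E_\tau g\le\|Tg\|_\tau$, we obtain $\|D_uTg\|=O(\eta\Gamma)$. The same holds with $v$ in place of $u$, and with $g'$ in place of $g$.

By (18), $\|g\|_*$ and $\|g'\|_*$ are $O(\Gamma)$. By Lemma 9(b), $\|\zeta\|_*\le2\eta\Gamma$. So (16) gives $\|w'\|_*=O(\Lambda)$. Lemma 9(a) now shows that $\|D_vTw\|$ and $\|D_uTw'\|$ are $O(\eta\Lambda)$. Using (16) again, $\|D_uTw\|=O(\eta\Lambda)$.

We apply (9), noting that $C^3\eta=\eta_0$. Fix $\eta_0$ so small that
$$\|Tf^\alpha-Tf\|\le\Lambda/20,\qquad\|Tf^\beta-Tf\|\le\Lambda/20\qquad\text{for }f\in\{w,g,g'\}.\tag{19}$$

**Step 3: $\Lambda$ is negligible compared with $h$.** By (19), $\|Tw^\alpha-Tw^\beta\|\le\Lambda/10$. By (17), each of $Tw^\alpha$, $T(g')^\alpha$ and $Tg^\beta$ lies between $0$ and $Tw^\alpha-Tw^\beta$ on $\mathcal G$. Consequently
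$$\mathbb E[\mathbf 1_{\mathcal G}\,w^\alpha]=\mathbb E[\mathbf 1_{\mathcal G}\,Tw^\alpha]\le\Lambda/10,\tag{20}$$
and (19) gives $\|\mathbf 1_{\mathcal G}Tf\|\le3\Lambda/20$ for $f\in\{w,g,g'\}$. The part of $Tf$ outside $\mathcal G$ has norm at most $\gamma\|f\|_\infty$. Adding these estimates and using (18),
$$\Lambda\le\|Tw\|+\gamma\|w\|+\|Tg\|+\|Tg'\|\le\tfrac9{20}\Lambda+2\gamma\|h\|_\infty+16\gamma M^{3/2}\Lambda.$$
For large $M$ it follows that $0<\Lambda\le4\gamma\|h\|_\infty$.

Thus $h\ne0$. Dividing $h,h',w$ and $\Lambda$ by a common factor, we may assume $\|h\|=1$. Then (6) and (18) give
$$\|h\|_\infty\le\sqrt{2M},\qquad\Lambda=O(M^{-5/2}),\qquad\|w-h\|_\infty+\|h'-h\|_\infty=O(M^{-1}).\tag{21}$$

**Step 4: $h$ and $h'$ cannot both be balanced.** Let $\chi_u$ and $\chi_v$ be the indicators of $s_u=\alpha(\tau)$ and $s_v=\alpha(\tau)$. By (17), (20) and (21),
$$\mathbb E[h^2\chi_u\chi_v]\le\|h\|_\infty\big(\Lambda+\|w-h\|_\infty\big)+\gamma^2\|h\|_\infty^2=O(M^{-1/2}).\tag{22}$$
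Now apply Lemma 9(c), to $h$ with $\phi=\chi_u(\chi_v-1/C)$ and to $h'$ with $\phi=\chi_u-1/C$. We get
$$\mathbb E[h^2\chi_u\chi_v]\ge C^{-1}\mathbb E[h^2\chi_u]-\eta,\qquad\mathbb E[h'^2\chi_u]\ge(C^{-1}-\eta)\|h'\|^2.$$
By (21), $\mathbb E|h^2-h'^2|\le\|h-h'\|\,\|h+h'\|=O(M^{-1})$. Hence
$$\mathbb E[h^2\chi_u\chi_v]\ge C^{-2}-2\eta-O(M^{-1}).$$
Since $\eta\le C^{-3}$ and $C=O(\ln M)$, this contradicts (22) for large $M$. Theorem 5 follows. □

We have not optimized the exponent 20, and we do not know whether the logarithmic factor can be removed.

## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia and J. Seif, Extension complexity of the correlation polytope, arXiv:1806.00541.

[2] I. Bárány, A short proof of Kneser's conjecture, *Journal of Combinatorial Theory A* **25** (1978) 325–326.

[3] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, *Inventiones Mathematicae* **134** (1998) 335–361.

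[4] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies), arXiv:1204.0957.

[5] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations, *Journal of the ACM* **63** (2016) Article 34.

[6] S. Chopra and M.R. Rao, The partition problem, *Mathematical Programming* **59** (1993) 87–115.

[7] S. Chopra and S. Shim, A strong formulation for the graph partition problem, manuscript, 2019.

[8] J. Edmonds, Matroids and the greedy algorithm, *Mathematical Programming* **1** (1971) 127–136.

[9] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *Journal of Computer and System Sciences* **65** (2002) 612–625.

[10] P. Hrubeš, On ε-sensitive monotone computations, *Computational Complexity* **29** (2020).

[11] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, *Journal of the ACM* **49** (2002) 616–639.

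[12] P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, arXiv:1610.02704.

[13] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[14] D.A. Spielman and N. Srivastava, Graph sparsification by effective resistances, *SIAM Journal on Computing* **40** (2011) 1913–1926.

[15] T. Rothvoß, The matching polytope has exponential extension complexity, *Proceedings of STOC* (2014) 263–272.

[16] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* **12** (2012) 389–434.

[17] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* **43** (1991) 441–466.

[18] A near-cubic lower bound on the extension complexity of the spanning tree polytope, arXiv:2612.14834.

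## A Rescaling the slack functions

*Proof of Lemma 6.* For $z\in\Omega$, let $\xi_z\in W^*$ be evaluation at $z$. It is nonzero because $1\in W$. For a nonzero subspace $U\subseteq W^*$, put $\Omega_U=\{z:\xi_z\in U\}$. Choose $U$ to maximize $|\Omega_U|/\dim U$, and let $a=\dim U/|\Omega_U|$. Comparison with $W^*$ gives $a\le M/|\Omega|$.

By maximality, every $A\subseteq\Omega_U$ satisfies $a|A|\le\operatorname{rank}\{\xi_z:z\in A\}$, with equality for $A=\Omega_U$. By Edmonds' description of the matroid base polytope [8], the constant vector $a\mathbf 1$ is a convex combination of incidence vectors of bases.

Identify $U$ with a coordinate space. For $t\in\mathbb R^{\Omega_U}$, define
$$\Sigma(t)=\sum_{z\in\Omega_U}e^{t_z}\xi_z\xi_z^{\mathsf T},\qquad\Phi(t)=\ln\det\Sigma(t)-a\sum_zt_z.$$
By the Cauchy–Binet formula, $\det\Sigma(t)$ is a sum over the bases $A$ of positive constants times $\exp(\sum_{z\in A}t_z)$. Some basis has $\sum_{z\in A}t_z\ge a\sum_zt_z$. So $\Phi$ is bounded below, and it therefore has points of arbitrarily small gradient. At such a point,
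$$e^{t_z}\xi_z^{\mathsf T}\Sigma(t)^{-1}\xi_z\le2a\qquad\text{for all }z\in\Omega_U.$$
Set $\omega(z)=e^{t_z/2}$ on $\Omega_U$, and $\omega=0$ elsewhere. For $f\in W$, the Cauchy–Schwarz inequality gives
$$\omega(z)^2f(z)^2\le2a\sum_{z'}\omega(z')^2f(z')^2\le2M\|\omega f\|^2.\qquad\square$$

## B Large subspaces of balanced functions

We use the matrix Hoeffding inequality [16, Theorem 1.3]. Let $Z_v$ be independent symmetric $r\times r$ matrices with mean zero. Suppose $Z_v^2\preceq A_v$ for fixed matrices $A_v$ with $\sum_vA_v\preceq\nu I$. Then
$$\Pr\Big[\lambda_{\max}\Big(\sum_vZ_v\Big)\ge t\Big]\le r\,e^{-t^2/(8\nu)}.$$
The normalization below is of the kind used in spectral sparsification [14].

*Proof of Lemma 8.* Let $r=\dim W_u$. For each $v\ne u$, choose a maximal $L^2$-orthonormal family $(h_{vl})_l$ of functions in $W_u$ that are not $(u,v)$-balanced. Let $W_{u,v}$ be its orthogonal complement, which consists of balanced functions. We must bound the total number $\kappa$ of chosen functions, and may assume $\kappa>0$. For each of them, choose a test $\phi_{vl}$ with $\mathbb E[h_{vl}^2\phi_{vl}]>\eta$.

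Identify $W_u$ with $\mathbb R^r$ through an orthonormal basis. Let $\xi$ be the vector of values of the basis functions at a random point, so that $\mathbb E\xi\xi^{\mathsf T}=I$. Define
$$P_v=\sum_lh_{vl}h_{vl}^{\mathsf T},\qquad Y_v=\sum_l\phi_{vl}h_{vl}h_{vl}^{\mathsf T},\qquad\Sigma=\frac\kappa rI+\sum_vP_v.$$
Then $Y_v^2\preceq P_v$ and $\operatorname{tr}\Sigma=2\kappa$. Given $(\tau,s_u)$, the matrices $Z_v=\Sigma^{-1/2}Y_v\Sigma^{-1/2}$ are independent and have mean zero. Moreover,
$$Z_v^2\preceq\frac r\kappa\,\Sigma^{-1/2}P_v\Sigma^{-1/2},$$
and the right sides sum to at most $(r/\kappa)I$. Hence $\sum_vY_v\preceq\frac\eta4\Sigma$, except with probability at most $r\,e^{-\eta^2\kappa/(128r)}$.

At every point, (6) gives $\xi^{\mathsf T}(\sum_vY_v)\xi\le2M\kappa$. Therefore
$$\eta\kappa<\mathbb E\Big[\xi^{\mathsf T}\Big(\sum_vY_v\Big)\xi\Big]\le\frac\eta4\operatorname{tr}\Sigma+2M\kappa\,r\,e^{-\eta^2\kappa/(128r)}.$$
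The first term on the right is $\eta\kappa/2$. Since $r\le M$, rearranging gives $\kappa\le128\,r\eta^{-2}\ln(4M^2/\eta)$. □
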